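# Aligned Loadings and the Minimax Rate for Large Precision Matrices in Gaussian Global and National Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of strong factors and sparse errors, a precision matrix can be estimated in operator norm from far fewer observations than assets. The same has been claimed for models with global and national factors. We show that this claim fails in general, and we find the correct rate. We consider $T$ i.i.d. Gaussian observations on $p$ assets, divided into known countries of $n\asymp p^c$ assets. The numbers of factors are known, the loadings are bounded, and the global and national eigenvalues have orders $p^{a_1}$ and $n^{a_2}$, with $0<c<a_1\le1$ and $0<a_2\le1$. Suppose that the sine of the angle between the two loading spaces is at least $\theta$, and that the error covariance is well conditioned with boundedly many nonzero entries per row. Then the minimax rate is the smaller of one and
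$$
\frac{1}{\max\{\theta,n^{-a_2/2}\}}\sqrt{\frac{p^{1-a_1}+n^{1-a_2}}{T}}+\sqrt{\frac{\log p}{T}} .
$$
Growing and approximate sparsity are covered under growth conditions. If the angle is unrestricted, no estimator is uniformly consistent unless $T/n\to\infty$, even when all factors are strong and observed. Our lower bounds refute two of the inverse-matrix bounds stated for Double-POET. A polynomial-time estimator attains the minimax rate without knowing the angle or the factor strengths.

## 1 Introduction

Portfolio weights depend on the inverse of the volatility matrix, and factor models are a standard way to estimate that inverse in high dimensions. For a fixed number of strong factors, Fan, Liao and Mincheva (2011, 2013) showed that it converges in operator norm as fast as the inverse of the idiosyncratic covariance. When the errors have bounded sparsity, $T\gg\log p$ observations suffice.

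International markets also have national factors. Choi and Kim (2023) introduced Double-POET for this setting. Their Theorem 3.1 asserts that the two inverses again converge at the same rate, with no condition on the relative position of the global and national loadings. Similar bounds appear in Choi and Kim (2024) and, for observed factors and latent clusters, in Li, Qiao and Yu (2025). Other recent papers estimate multi-level loadings and factors under orthogonality or separation of the loading spaces (Kong, Pan, Yu and Zhang, 2026; Liu, Lam and Cen, 2026). Fan, Yan and Zheng (2024) treat weak factors at a single level. We know of no earlier minimax rate for the precision matrix in the multi-level model.

This paper determines that rate for Gaussian data, over a range of factor strengths that contains the range of Choi and Kim (2023). The rate depends on the angle between the global and national loading spaces. With strong factors and bounded sparsity, it is
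$$
\min\Big\{1,\ \frac{\min\{\sqrt n,\,1/\theta\}}{\sqrt T}+\sqrt{\frac{\log p}{T}}\Big\}.
$$
The required sample size therefore rises from $\log p$ to the number of assets in a country as the angle closes. The hard models are familiar ones: every national beta equals one and every global beta is close to one. We also show that the precision matrix of a single country has minimax rate $\min\{1,\sqrt{n/T}\}$, even when the loadings are orthogonal and all foreign data are available.

Several of our tools are known. The lower bounds use Assouad's lemma, and the term due to sparsity adapts the construction of Cai and Zhou (2012). The estimator combines the two steps of Double-POET with the Nyström formula (Williams and Seeger, 2001), factor proxies with fixed weights (Fan and Liao, 2022), alternating global and local updates (Breitung and Eickmeier, 2016), and decreasing thresholds (Netrapalli et al., 2014). What is new is the angle-dependent obstruction and the matching upper bound.

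Section 2 describes the model and the estimator. Section 3 states the results and compares them with those for Double-POET. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\sigma_{\min}$ for the smallest singular value. The rows of a matrix $A$ that belong to country $j$ form $A^j$. The $j$th diagonal block of a $p\times p$ matrix $M$ is $M^{jj}$. Vectors indexed by one country are padded with zeros when needed. Equation numbers from Choi and Kim (2023) refer to the arXiv version.

### 2.1 Multi-Level Factor Model

There are $J$ known countries with $n$ assets each, so $p=nJ$. We observe independent copies of
$$
y_t=BG_t+\Lambda F_t+u_t,\qquad t=1,\dots,T,
$$
where $T\ge3$, $B$ is $p\times k$, and $\Lambda=\operatorname{diag}(\Lambda^1,\dots,\Lambda^J)$ has $n\times r$ blocks. The vectors $G_t\sim N(0,I_k)$, $F_t\sim N(0,I_{rJ})$ and $u_t\sim N(0,\Sigma_u)$ are independent. Thus
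$$
\Sigma=BB'+\Sigma_E,\qquad \Sigma_E=\Lambda\Lambda'+\Sigma_u .
$$

Fix $k,r\ge1$, $q\in[0,1)$ and $K\ge2\sqrt{k+r+1}$. Let $\beta$ and $\kappa$ be the global and national signal levels, and let $m\ge3$ be the sparsity level. For $\theta\in[0,1]$, the class $\mathcal F(\theta)$ consists of all $(B,\Lambda,\Sigma_u)$ with the following properties.

1. The eigenvalues of $B'B/\beta$, of every $\Lambda^{j\prime}\Lambda^j/\kappa$, and of $\Sigma_u$ lie in $[1/K,K]$. Also, $\|B\|_{\max}\le K$ and $\|\Lambda\|_{\max}\le K$.
2. $\max_i\sum_{i'}|\sigma_{u,ii'}|^q\le m$, where $0^0=0$.
3. $\|Bg+\Lambda f\|\ge\theta\|Bg\|$ for all vectors $g$ and $f$.

The third property says that the sine of the smallest angle between the two loading spaces is at least $\theta$. It imposes nothing when $\theta=0$, and it means $B'\Lambda=0$ when $\theta=1$. Both $\theta$ and $m$ may vary with $p$.

### 2.2 Fixed-Weight Procedure

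For a symmetric matrix $M$ and a weight matrix $V$, define
$$
\mathcal P(M,V)=MV(V'MV)^{+}V'M,
$$
where $+$ denotes the pseudoinverse. Put $\delta=\sqrt{\log p/T}$. Take three disjoint subsamples of size $T_0=\lfloor T/3\rfloor$, with second-moment matrices $S_1,S_2,S_3$.

1. Let $\widehat V$ contain the $k$ leading eigenvectors of $S_1$.
2. For each $j$, let $\widehat\Phi^j$ contain the $r$ leading eigenvectors of $\{S_2-\mathcal P(S_2,\widehat V)\}^{jj}$.
3. Set $L_0=U_0=0$ and $\tau_l=C_1(2^{-l}+\delta)$. For $l=0,\dots,\ell-1$, with $\ell=\lceil\log_2T\rceil$, compute
$$
\begin{aligned}
\Gamma_{l+1}&=\mathcal P(S_3-L_l-U_l,\widehat V),\\
L_{l+1}&=\operatorname{diag}_{j\le J}\ \mathcal P\big((S_3-\Gamma_{l+1}-U_l)^{jj},\widehat\Phi^j\big),\\
U_{l+1}&=\operatorname{soft}(S_3-\Gamma_{l+1}-L_{l+1},\tau_{l+1}).
\end{aligned}
$$
Here $\operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$ acts on every entry.
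4. Put $\widehat\Sigma=\Gamma_\ell+L_\ell+U_\ell$. Return $\widehat\Omega^{\rm FW}=\widehat\Sigma^{-1}$ if $\widehat\Sigma\succeq I/(2K)$, and return zero otherwise.

The first two steps only select portfolios with enough exposure to the factors. These portfolios then stay fixed, and the iteration removes the bias that each component causes in the other two. The procedure runs in polynomial time and does not use $\theta,\beta,\kappa,m$ or $q$.

## 3 Asymptotic Properties

Let $s=m\delta^{-q}$ be the effective number of nonzero entries in a row of $\Sigma_u$. For $q=0$ it equals $m$.

**Assumption 3.1.**

(i) $n\asymp p^c$, $\beta=p^{a_1}$ and $\kappa=n^{a_2}$, for fixed $0<c<a_1\le1$ and $0<a_2\le1$.

(ii) $s\le p^\gamma$ for a fixed $\gamma\in(0,1/2)$.

(iii) $s\le\kappa/\log p$.

**Remark 3.1.** Choi and Kim (2023) require $(3+2c)/5<a_1\le1$ and $3/5<a_2\le1$, which imply the inequalities in (i). Part (ii) is used only for the sparsity term of the lower bound, and part (iii) only for the upper bound. Both hold for large $p$ when $q=0$ and $m$ is bounded.

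Define
$$
\vartheta=\max\{\theta,\kappa^{-1/2}\},\qquad \rho=\sqrt{\frac{p/\beta+n/\kappa}{T}} .
$$
Constants, and the meaning of "large $p$", may depend on the fixed quantities above. They do not depend on $T$, $\theta$ or $m$.

**Theorem 3.1.** *Under Assumption 3.1(i), there is $c_0>0$ such that, for large $p$, every $\theta\in[0,1]$ and every estimator $\widehat\Omega$,*
$$
\sup_{\mathcal F(\theta)}\Pr\Big(\|\widehat\Omega-\Sigma^{-1}\|\ge c_0\min\{1,\rho/\vartheta\}\Big)\ge\frac17. \tag{3.1}
$$
*This holds even if $\Sigma_u=I$ is known and all factors are observed. If Assumption 3.1(ii) also holds, then over the whole class $\mathcal F(\theta)$ we may replace $\rho/\vartheta$ by $\rho/\vartheta+m\delta^{1-q}$.*

**Theorem 3.2.** *Suppose that Assumptions 3.1(i) and (iii) hold, and fix a sufficiently large $C_1$. There is a constant $C$ such that, for large $p$ and every $\theta\in[0,1]$,*
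$$
\inf_{\mathcal F(\theta)}\Pr\Big(\|\widehat\Omega^{\rm FW}-\Sigma^{-1}\|\le C\min\{1,\ \rho/\vartheta+m\delta^{1-q}\}\Big)\ge1-\frac1p. \tag{3.2}
$$

Under Assumption 3.1 the two bounds match up to constants.

**Remark 3.2.** Let $q=0$ and let $m$ be bounded. With no restriction on the angle, a uniformly consistent estimator exists if and only if
$$
T\gg p^{\max\{c,\ 1-a_1+ca_2\}}. \tag{3.3}
$$
So $T\gg n$ is necessary at every pair of strengths. When the second exponent is the larger, stronger national factors make the problem harder.

### 3.1 Double-POET with Aligned Loadings

Take $a_1=a_2=1$, $q=0$ and $\Sigma_u=I$. Equation (3.4) of Choi and Kim (2023) then states that their estimator $\widehat\Sigma^{\mathcal D}$ satisfies
$$
\|(\widehat\Sigma^{\mathcal D})^{-1}-\Sigma^{-1}\|=O_P(\delta+1/J+1/n).
$$
The models used to prove (3.1) satisfy their assumptions. In particular, their elementwise condition on the sample covariance holds for Gaussian data with bounded variances. For $T=\lceil\sqrt n\rceil$, their bound tends to zero, while the lower bound (3.1) with $\theta=0$ is a positive constant. Hence no estimator satisfies that equation under its stated assumptions.

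The gap is in the second use of the Woodbury formula in their proof. That step needs $B'\Sigma_E^{-1}B$ to have order $p$. When all loadings equal one, it equals $p/(1+n)<J$. The squared estimation error of $B$ has order $p/T$, which is negligible relative to $J$ only if $T\gg n$.

For Double-POET itself, the failure can be seen in this single model.

**Proposition 3.1.** *Let $k=r=1$, $B=\mathbf 1_p$, $\Lambda^j=\mathbf 1_n$, $\Sigma_u=I$ and $3\le T\le n/100$. With probability at least $1-Je^{-n/200}$, every choice of threshold that makes the Double-POET error covariance estimator $\widehat\Sigma_u^{\mathcal D}$ positive definite gives*
$$
\|(\widehat\Sigma^{\mathcal D})^{-1}-\Sigma^{-1}\|\ge1-2T/n .
$$

**Remark 3.3.** For $k=r=1$, strong factors, $\theta=0$ and $n$ divisible by three, the first family in Lemma A.2 has $\Lambda^j=\mathbf 1_n$ and global loadings $1+O(n^{-1/2})$. Since the factors may be observed, this family also lies in the model of Li, Qiao and Yu (2025). With $c=0.9$ and $T=n$, it shows that Theorem 3(iii) of their preprint needs a further condition. The same applies, with synchronous trading, to the inverse bound in Theorem 3.1 of Choi and Kim (2024). These examples do not contradict the bounds in these papers for $\Sigma$ or for the error covariance.

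### 3.2 Separated Global and Local Loadings

If $\theta$ is bounded away from zero, the minimax rate under Assumption 3.1 is the smaller of one and
$$
\sqrt{\frac{p^{1-a_1}+p^{c(1-a_2)}}{T}}+m\Big(\frac{\log p}{T}\Big)^{(1-q)/2}. \tag{3.4}
$$
For orthogonal loadings, Theorem 3.2 of Choi and Kim (2023) gives the rate $m\omega^{1-q}$. There, $\omega$ is $p^{\frac52(1-a_1)+\frac52c(1-a_2)}\delta$ plus two terms that do not decrease with $T$. In our Gaussian setting, (3.4) shows exactly how far this can be improved. The coefficients $5/2$ become $1/2$, the global and national costs add instead of multiplying, and the two bias terms disappear.

### 3.3 The Precision Matrix of One Country

Orthogonality protects the inverse of the full matrix. It does not protect the inverse of a diagonal block.

**Theorem 3.3.** *Under Assumption 3.1(i), there are $c_0,C>0$ such that the following hold for large $p$ and every $\theta\in[0,1]$.*

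*(i) Every estimator, even one that uses all countries and observes all factors, satisfies*
$$
\sup_{\mathcal F(\theta)}\Pr\Big(\|\widehat\Omega-(\Sigma^{11})^{-1}\|\ge c_0\min\{1,\sqrt{n/T}\}\Big)\ge\frac17 .
$$

*(ii) Apply the inversion rule of Step 4 to the sample second-moment matrix of country 1. The error is at most $C\min\{1,\sqrt{n/T}\}$ with probability at least $1-1/p$, uniformly over $\mathcal F(\theta)$.*

**Remark 3.4.** With strong factors and $T=\lceil\sqrt n\rceil$, part (i) contradicts equation (3.16) of Choi and Kim (2023). Their assumptions allow a global factor to be strong in the world market and weak in one country, and our example uses this. For this loss and class, foreign data do not improve the worst-case rate.

## 4 Conclusion

Under Assumption 3.1, the minimax rate for the precision matrix of a Gaussian global and national factor model is $\min\{1,\rho/\vartheta+m\delta^{1-q}\}$. Strong factors alone do not remove the effect of the country size. The two loading spaces must also be separated.

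The lower bounds apply to any larger model that contains the Gaussian one. The upper bound is proved for independent Gaussian data, equal country sizes and known numbers of factors. We have not studied its finite-sample performance, and extending it to dependent or heavy-tailed returns remains open.

## References

Breitung, J. and S. Eickmeier (2016): "Analyzing international business and financial cycles using multi-level factor models: A comparison of alternative approaches," *Advances in Econometrics*, 35, 177–214.

Cai, T. T. and H. H. Zhou (2012): "Optimal rates of convergence for sparse covariance matrix estimation," *Annals of Statistics*, 40, 2389–2420.

Choi, S. H. and D. Kim (2023): "Large volatility matrix analysis using global and national factor models," *Journal of Econometrics*, 235, 1917–1933; arXiv:2208.12323.

Choi, S. H. and D. Kim (2024): "Large global volatility matrix analysis based on observation structural information," arXiv:2305.01464, February 2024 version.

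Davidson, K. R. and S. J. Szarek (2001): "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Fan, J. and Y. Liao (2022): "Learning latent factors from diversified projections and its applications to over-estimated and weak factors," *Journal of the American Statistical Association*, 117, 909–924.

Fan, J., Y. Liao and M. Mincheva (2011): "High-dimensional covariance matrix estimation in approximate factor models," *Annals of Statistics*, 39, 3320–3356.

Fan, J., Y. Liao and M. Mincheva (2013): "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society B*, 75, 603–680.

Fan, J., Y. Yan and Y. Zheng (2024): "When can weak latent factors be statistically inferred?" arXiv:2407.03616.

Hoeffding, W. (1963): "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

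Koltchinskii, V. and K. Lounici (2017): "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 23, 110–133.

Kong, X., X. Pan, L. Yu and T. Zhang (2026): "One-step group factor analysis via penalized least squares," arXiv:2608.29625.

Li, D., X. Qiao and C. Yu (2025): "Large covariance matrix estimation with factor-assisted variable clustering," arXiv:2501.10942.

Liu, K., C. Lam and Z. Cen (2026): "Multilevel main effects matrix factor model," arXiv:2610.18335.

Netrapalli, P., U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain (2014): "Non-convex robust PCA," *Advances in Neural Information Processing Systems*, 27.

Williams, C. K. I. and M. Seeger (2001): "Using the Nyström method to speed up kernel machines," *Advances in Neural Information Processing Systems*, 13.

## A Appendix

### A.1 Proof of Theorem 3.1

We use the following form of Assouad's lemma. Let $d_H$ denote Hamming distance.

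**Lemma A.1.** *Let $\{P_\xi:\xi\in\{\pm1\}^N\}$ be laws whose total variation distance is at most $1/2$ whenever their indices differ in one coordinate. For every estimator $\widehat\xi$, some $\xi$ satisfies $P_\xi(d_H(\widehat\xi,\xi)\ge N/8)\ge1/7$.*

*Proof.* Under the uniform prior, each coordinate is misestimated with probability at least $1/4$. Hence $N/4\le E\,d_H\le N/8+(7N/8)\Pr(d_H\ge N/8)$. ∎

**Lemma A.2.** *Under Assumption 3.1(i), the bound (3.1) holds with $\Sigma_u=I$ and observed factors.*

*Proof.* Put $d=k+r+1$ and $n_0=\lfloor n/d\rfloor$. In each country, form $n_0$ disjoint cells of $d$ assets, and give any remaining assets zero loadings. There are $N=Jn_0\ge p/(2d)$ cells. On cell $i$, choose an orthonormal basis $o_{i1},\dots,o_{id}$ with $o_{i1}$ constant and positive. For $\xi\in\{\pm1\}^N$, define
$$
x_3^j=n_0^{-1/2}\sum_i\xi_io_{i3},\qquad x_l^j=n_0^{-1/2}\sum_io_{il}\ \ (l\ne3),\qquad x_l=J^{-1/2}\sum_jx_l^j,
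$$
where the sums over $i$ run through the cells of country $j$.

Let $\alpha=\sqrt{1-\vartheta^2}$. Take the first columns of $B$ and $\Lambda^j$ to be
$$
\sqrt\beta\,(\alpha x_1+\vartheta x_2+\eta_1x_3)\qquad\text{and}\qquad\sqrt\kappa\,(x_1^j+\eta_2x_3^j).
$$
Take their other columns to be $\sqrt\beta x_l$ and $\sqrt\kappa x_l^j$, assigning $k-1$ of the indices $4,\dots,d$ to $B$ and the other $r-1$ to $\Lambda^j$. We consider two families:
$$
\begin{aligned}
\text{I:}\quad&(\eta_1,\eta_2)=(\eta,0),&\eta^2&=\min\{\vartheta^2,\ N/(4\beta T)\};\\
\text{II:}\quad&(\eta_1,\eta_2)=(0,\eta),&\eta^2&=\min\{\vartheta^2,\ n_0/(4\kappa T)\}.
\end{aligned}
$$

*Membership in the class.* The normalized Gram matrices are diagonal with entries in $[1,2]$, and every loading is at most $2\sqrt d\le K$ in absolute value. Put $g=(\alpha,\vartheta,\eta_1)'$ and $f=(1,0,\eta_2)'$. The smallest angle between the loading spaces is the angle between $f$ and $g$. In both families its squared sine is
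$$
\frac{\|f\times g\|^2}{\|f\|^2\|g\|^2}=\frac{\vartheta^2+\eta^2}{1+\eta^2}\ge\vartheta^2\ge\theta^2 .
$$
So all these models belong to $\mathcal F(\theta)$.

*Distance between the laws.* Flipping one sign changes $(B,\Lambda)$ by a matrix with squared Frobenius norm $4\beta\eta^2/N$ in family I and $4\kappa\eta^2/n_0$ in family II. The Kullback–Leibler divergence between the joint laws of data and factors is $T/2$ times this quantity, so it is at most $1/2$. By Pinsker's inequality, Lemma A.1 applies.

*Distance between the inverses.* The span of $x_1,x_2,x_3$ is invariant under $\Sigma$. In this orthonormal basis, $\Sigma$ acts as
$$
M=I_3+\beta gg'+\kappa ff',
$$
which does not depend on $\xi$. Since $\eta\le\vartheta\le1$ and $1\le\kappa\le\beta\le\beta\kappa\vartheta^2$,
$$
\det M=1+\beta\|g\|^2+\kappa\|f\|^2+\beta\kappa(\vartheta^2+\eta^2)\le6\beta\kappa\vartheta^2 .
$$
The $(3,1)$ and $(3,2)$ entries of the adjugate of $M$ are
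$$
\text{I: }\ \big(-\beta\eta\alpha,\ -(1+\kappa)\beta\eta\vartheta\big),\qquad
\text{II: }\ \big(-(1+\beta\vartheta^2)\kappa\eta,\ \beta\kappa\eta\alpha\vartheta\big).
$$
Each pair has length at least $\beta\kappa\eta\vartheta$. Hence there are a unit vector $x\in\operatorname{span}(x_1,x_2)$ and a number $\zeta\ge\eta/(6\vartheta)$, neither depending on $\xi$, such that
$$
o_{i3}'\Sigma^{-1}x=\zeta\xi_i/\sqrt N\quad\text{for every cell }i. \tag{A.1}
$$

Given $\widehat\Omega$, set $\widehat\xi_i=\operatorname{sign}(o_{i3}'\widehat\Omega x)$, breaking ties arbitrarily. By (A.1),
$$
\|\widehat\Omega-\Sigma^{-1}\|^2\ge\zeta^2d_H(\widehat\xi,\xi)/N .
$$
By Lemma A.1, in some model the error is at least $\eta/(6\sqrt8\,\vartheta)$ with probability at least $1/7$. The larger of the two values of $\eta$ has order $\min\{\vartheta,\rho\}$, which proves (3.1). ∎

The next lemma adapts Cai and Zhou (2012). We give a proof because our parameter range differs from theirs.

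**Lemma A.3.** *Under Assumptions 3.1(i) and (ii), the bound (3.1) holds with $m\delta^{1-q}$ in place of $\rho/\vartheta$.*

*Proof.* In each country, place constant loadings of the required lengths on $k+r$ disjoint sets of $n_0$ assets, one set for each factor. Then $B'\Lambda=0$, and at least $2N$ assets have no loadings, where now $N=\lfloor Jn_0/2\rfloor\asymp p$.

Fix $c_1\in(0,1/4]$ with $4c_1^2<1-2\gamma$, and put
$$
\sigma=c_1\min\{\delta,1\},\qquad h=\big\lfloor\min\{m\sigma^{-q}/3,\ 1/(4\sigma)\}\big\rfloor .
$$
Then $1\le h\le Cp^\gamma$ and $h\sigma\asymp\min\{1,m\delta^{1-q}\}$.

Draw $A_0$ uniformly from the $N\times N$ zero-one matrices with row sums $h$ and column sums at most $2h$. Obtain $A$ from $\sigma A_0$ by setting row $i$ to zero whenever $\xi_i=-1$. On the $2N$ unloaded assets, let $\Sigma_u$ equal
$$
\Sigma_*=\begin{pmatrix}I&A\\A'&I\end{pmatrix},
$$
and let it be the identity elsewhere. The off-diagonal row sums of $\Sigma_*$ are at most $1/2$, and $1+2h\sigma^q\le m$. So the model lies in $\mathcal F(\theta)$, and $\Sigma_*^{-1}$ is a diagonal block of $\Sigma^{-1}$. Let $P_\xi$ be the law of the data, averaged over $A_0$.

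To compare neighbors in coordinate $i$, condition on the other rows of $A_0$. Row $i$ is then uniform over the $h$-subsets of the columns that are not yet full. At least $N/2$ such columns exist. Let $M$ be the inverse of $\Sigma_*$ with row and column $i$ deleted. By the Neumann series, its absolute row sums are at most 2.

Let $p_a$ be the density of the sample when variable $i$ has covariance vector $a$ with the others. For centered Gaussian densities $\phi_1,\phi_2,\phi_0$ with covariances $I+\Delta_1$, $I+\Delta_2$, $I$, where $\|\Delta_1\|,\|\Delta_2\|<1$, direct integration gives $\int\phi_1\phi_2/\phi_0=\det(I-\Delta_1\Delta_2)^{-1/2}$. After whitening, this yields
$$
\int p_ap_b/p_0=(1-a'Mb)^{-T}\le\exp(2T|a'Mb|)
$$
for any two possible rows $a,b$. Here we used $|a'Mb|\le2h\sigma^2\le1/8$.

For fixed $a$, the numbers $w_l=|(Ma)_l|/\sigma$ lie in $[0,2]$ and sum to at most $2h$. Also $|a'Mb|\le\sigma^2\sum_{l\in\operatorname{supp}b}w_l$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $e^{2T\sigma^2w_l}\le1+(w_l/2)e^{4T\sigma^2}$,
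$$
E_b\exp(2T|a'Mb|)\le\Big(1+\frac{2h}{N}e^{4T\sigma^2}\Big)^h\le\exp\big(2h^2p^{4c_1^2}/N\big)\longrightarrow1 .
$$
Thus the conditional chi-square divergence tends to zero uniformly. Averaging over the other rows shows that Lemma A.1 applies for large $p$.

Given $\widehat\Omega$, choose a member $\widehat\Sigma_*$ of the family whose inverse is closest to the corresponding block of $\widehat\Omega$. Let $\widehat A$ and $\widehat\xi$ be its parameters. Since all members have norm at most $3/2$,
$$
\tfrac92\|\widehat\Omega-\Sigma^{-1}\|\ge\|\widehat\Sigma_*-\Sigma_*\|\ge\frac{\|(\widehat A-A)\mathbf 1\|}{\sqrt N}=h\sigma\sqrt{d_H(\widehat\xi,\xi)/N}.
$$
Lemma A.1 gives $d_H\ge N/8$ with probability at least $1/7$ under some mixture $P_\xi$, and hence under one of its components. ∎

**Proof of Theorem 3.1.** Lemma A.2 gives the first two statements. For the last, use whichever of Lemmas A.2 and A.3 gives the larger bound. ∎

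### A.2 Proof of Theorem 3.2

The angle enters the upper bound only through the next lemma.

**Lemma A.4.** *Let $(B,\Lambda,\Sigma_u)\in\mathcal F(\theta)$ and $\widetilde\Sigma=\widetilde B\widetilde B'+\widetilde\Lambda\widetilde\Lambda'+\Sigma_u$. Put*
$$
\eta=\|\widetilde B-B\|/\sqrt\beta+\|\widetilde\Lambda-\Lambda\|/\sqrt\kappa .
$$
*If $\eta/\vartheta$ is below a sufficiently small constant, then $\|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\le C\eta/\vartheta$.*

*Proof.* We first show that
$$
\sqrt\beta\,\|B'\Sigma^{-1}\|+\sqrt\kappa\,\|\Lambda'\Sigma^{-1}\|\le C/\vartheta. \tag{A.2}
$$
Let $y$ be a unit vector and $x=\Sigma^{-1}y$. Then $\|x\|\le K$, $\|\Lambda'x\|^2\le x'\Sigma x\le K$, and
$$
\|BB'x+\Lambda\Lambda'x\|=\|y-\Sigma_ux\|\le1+K^2. \tag{A.3}
$$
Hence $\sqrt\beta\|B'x\|\le C\|BB'x\|\le C\sqrt\kappa$. This proves (A.2) when $\vartheta=\kappa^{-1/2}$.

Suppose instead that $\vartheta=\theta$. For $w=Bg+\Lambda f$ we have $\|Bg\|\le\|w\|/\theta$, and so $\|\Lambda f\|\le2\|w\|/\theta$. Therefore $W=(B/\sqrt\beta,\ \Lambda/\sqrt\kappa)$ satisfies $\sigma_{\min}(W)\ge\theta/C$. The vector in (A.3) equals $W$ applied to the stacked vector $(\sqrt\beta B'x,\ \sqrt\kappa\Lambda'x)$, and (A.2) follows.

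Passing to $\widetilde B$ and $\widetilde\Lambda$ changes the singular values of $B/\sqrt\beta$, $\Lambda/\sqrt\kappa$ and $W$ by at most $\eta$. So (A.2) also holds for the perturbed model. Finally,
$$
\widetilde\Sigma-\Sigma=\widetilde B(\widetilde B-B)'+(\widetilde B-B)B'+\widetilde\Lambda(\widetilde\Lambda-\Lambda)'+(\widetilde\Lambda-\Lambda)\Lambda' .
$$
Multiply by $\widetilde\Sigma^{-1}$ on the left and $\Sigma^{-1}$ on the right, and apply (A.2) to each term. ∎

**Lemma A.5.** *Let $M=AA'+Z$ be symmetric, and suppose that $A'V_0$ is square and invertible. Put $V=V_0(A'V_0)^{-1}$, $D=ZV$ and $H=V'ZV$. If $\|H\|\le1/2$, then*
$$
\mathcal P(M,V_0)=(A+D)(I+H)^{-1}(A+D)' .
$$
*If, moreover, $\|A'u\|,\|A'v\|\le\mu$ and $\|D'u\|,\|D'v\|\le\nu$, then*
$$
|u'\{\mathcal P(M,V_0)-AA'\}v|\le2\mu\nu+\nu^2+2\|H\|(\mu+\nu)^2 .
$$

*Proof.* Since $A'V=I$, we have $MV=A+D$ and $V'MV=I+H$. The latter is invertible, so $\mathcal P(M,V_0)=\mathcal P(M,V)$. The inequality follows from $\|(I+H)^{-1}-I\|\le2\|H\|$. ∎

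The error of $\widehat\Omega^{\rm FW}$ never exceeds $2K$. We may therefore assume from now on that $\rho/\vartheta+m\delta^{1-q}$ is below a sufficiently small constant. Then so are $\rho$ and $\delta$. Put $\epsilon=(\log p)^{-1/2}$ and $b=\sqrt{\kappa/\beta}$. For large $p$,
$$
\log p\le\kappa\le n\le\epsilon^2\beta,\qquad s\le\epsilon^2\kappa,\qquad b\le b\sqrt{n/\kappa}\le\epsilon. \tag{A.4}
$$

Write the data of one subsample as $Y=GB'+E$, and put $Q=G(G'G)^{-1/2}$. Its second-moment matrix decomposes exactly as
$$
S=\bar B\bar B'+S_E,\qquad \bar B=B\Psi^{1/2}+\Xi,
$$
where $\Psi=G'G/T_0$, $\Xi=E'Q/\sqrt{T_0}$ and $S_E=E'(I-QQ')E/T_0$. The columns of $\Xi$ are $N(0,\Sigma_E/T_0)$. The matrix $T_0S_E$ is distributed as $\sum_{t\le T_0-k}e_te_t'$ with independent $e_t\sim N(0,\Sigma_E)$.

Put $Z_0=S_E-\Sigma_E$. Let $\Pi_j$ be the projection in $\mathbb R^n$ onto the orthogonal complement of the columns of $\Lambda^j$.

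**Lemma A.6.** *Let $u,v$ be fixed vectors with $u'\Sigma_Eu$ and $v'\Sigma_Ev$ bounded by a constant. Each of the following holds with probability at least $1-p^{-4}$.*

*(a) $\|\Psi-I\|\le C\delta$, $\|\Xi\|_{\max}\le C\delta$ and $\|\Xi\|\le C\sqrt{p/T}$.*

*(b) $\|S_E\|\le C(\kappa+p/T)$ and $\max_j\|Z_0^{jj}\|\le C\kappa(\rho+\delta)$.*

*(c) $|u'Z_0v|\le C\delta$.*

*(d) $\|\Pi_j(Z_0v)^j\|\le C\sqrt{n/T}$, for a given $j$.*

*Proof.* The diagonal of $\Sigma_E$ is bounded and $\|\Sigma_E\|\le C\kappa$. Part (c) and the bound on $\Psi$ follow from Bernstein's inequality for products of Gaussian variables. Gaussian tail bounds give the entrywise bound on $\Xi$. Gaussian concentration gives $\|\Xi\|\le C\sqrt{(p+\kappa\log p)/T}$, and $\kappa\log p\le p$.

For (b) we use Koltchinskii and Lounici (2017). For $T'$ independent $N(0,A)$ vectors and $x\ge1$, the second-moment matrix is within $C\|A\|(\sqrt z+z)$ of $A$ with probability at least $1-e^{-x}$, where $z=(\operatorname{tr}A/\|A\|+x)/T'$. Apply this to $\Sigma_E$ and to each diagonal block, with $x=6\log p$. The loss of $k$ degrees of freedom adds a relative error of order $1/T$.

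For (d), we may take $w_t=v'e_t$ to have unit variance. The covariance of $\Pi_je_t^j$ has norm at most $K$. Hence $\Pi_je_t^j=aw_t+z_t$, where $\|a\|^2\le K$ and $z_t$ is Gaussian, independent of $w_t$, with covariance at most $KI$. Then
$$
\Pi_j(Z_0v)^j=a\Big(T_0^{-1}\sum_tw_t^2-1\Big)+T_0^{-1}\sum_tw_tz_t .
$$
With the required probability, the scalar in parentheses is $O(\delta)$. On that event, the second term is conditionally Gaussian in $\mathbb R^n$ with covariance at most $CI/T$. Since $\log p\le n$, (d) follows. ∎

We apply Lemma A.6 at most $O(p^2)$ times, always to vectors that are deterministic or determined by earlier subsamples. All these bounds hold together with probability at least $1-1/p$, and we work on that event.

**Lemma A.7.** *For the matrices $\bar B$ of the second and third subsamples, and for all $j$,*
$$
\|\bar B\|_{\max}\le C,\qquad\|(\bar B'\widehat V)^{-1}\|\le C\beta^{-1/2},\qquad\|(\Lambda^{j\prime}\widehat\Phi^j)^{-1}\|\le C\kappa^{-1/2}.
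$$

*Proof.* By (a), every subsample has $\|\bar B\|_{\max}\le C$ and $\|\bar B-B\|\le C\sqrt\beta(\rho+\delta)$. With (b), this gives $\|S_1-BB'\|\le C\beta(\rho+\delta+\epsilon^2)$. Weyl's inequality now yields
$$
\widehat V'BB'\widehat V\succeq\big(\beta/K-2\|S_1-BB'\|\big)I\succeq\beta I/(2K).
$$
The bound for $(\bar B'\widehat V)^{-1}$ follows.

Apply Lemma A.5 to $S_2$ with $A=\bar B$, $Z=S_E$ and $V_0=\widehat V$. Part (c), applied to the columns of $\widehat V/\sqrt\kappa$, gives $\|\widehat V'S_E\widehat V\|\le C\kappa$. So $\|H\|\le Cb^2$. For a unit vector $u$ supported on one country, $\|\bar B'u\|\le C\sqrt n$. Since $S_E\succeq0$, we also have $\|D'u\|^2\le(u'S_Eu)\|H\|\le C\kappa b^2$. Therefore
$$
\|\{\mathcal P(S_2,\widehat V)-\bar B\bar B'\}^{jj}\|\le C(\sqrt{n\kappa}\,b+nb^2)\le C\epsilon\kappa .
$$
The matrix used in Step 2 is thus within $C\kappa(\rho+\delta+\epsilon)+K$ of $\Lambda^j\Lambda^{j\prime}$. The same use of Weyl's inequality gives the last bound. ∎

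From now on, $\bar B,\Psi,\Xi$ and $Z_0$ refer to the third subsample. We measure errors against the following test vectors.

- For $j\ge1$, $\mathcal X_j$ contains the vectors of length at most $\kappa^{-1/2}$ in the column space of $(\widehat V^j,\widehat\Phi^j,\Lambda^j)$, supported on country $j$.
- $\mathcal X$ is the union of $\mathcal X_1,\dots,\mathcal X_J$ and the $p$ coordinate vectors.
- $\mathcal X_0$ contains the vectors of length at most $\kappa^{-1/2}$ in the column space of $\widehat V$.

Put $|M|_*=\sup_{u,v\in\mathcal X}|u'Mv|$, so that $\|M\|_{\max}\le|M|_*$. Each of these subspaces has dimension at most $k+2r$. Applying (c) to the coordinate vectors and to scaled orthonormal bases gives
$$
|u'Z_0v|\le C\delta\qquad(u,v\in\mathcal X\cup\mathcal X_0). \tag{A.5}
$$
For $u\in\mathcal X$ we also have $\|\Lambda'u\|\le C$ and $\|\bar B'u\|\le C\sqrt{n/\kappa}$.

**Lemma A.8.** *If $C_1$ is sufficiently large, then for large $p$ and all $l\le\ell$,*
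$$
|L_l-\Lambda\Lambda'|_*\le\tau_l,\qquad|(U_l-\Sigma_u)_{ii'}|\le\min\{2\tau_l,|\sigma_{u,ii'}|\}\quad\text{for all }i,i'. \tag{A.6}
$$

*Proof.* The constants $C$ in this proof do not depend on $C_1$. The claim holds at $l=0$ for large $C_1$. Assume it at $l$, and write $\tau=\tau_l$, $\Delta_L=L_l-\Lambda\Lambda'$ and $\Delta_U=U_l-\Sigma_u$. We have $\delta\le\tau\le2C_1$, so $\epsilon\tau$ is as small as we wish for large $p$.

Every row of $\Delta_U$ has absolute sum at most $m(2\tau)^{1-q}\le2s\tau$, and hence length at most $2\sqrt s\,\tau$. By symmetry, $\|\Delta_U\|\le2s\tau$. With (A.4), these bounds give
$$
|u'\Delta_Uv|\le2\epsilon\tau\qquad(u\in\mathcal X\cup\mathcal X_0,\ \|v\|\le\kappa^{-1/2}). \tag{A.7}
$$

*Global update.* Apply Lemma A.5 with $A=\bar B$, $Z=Z_0-\Delta_L-\Delta_U$ and $V_0=\widehat V$. Every $v\in\mathcal X_0$ can be written as $\sum_j\alpha_jv_j$ with $v_j\in\mathcal X_j$ and $\sum_j\alpha_j^2\le1$. Since $\Delta_L$ is block diagonal, the Cauchy–Schwarz inequality gives $|u'\Delta_Lv|\le\tau$ for $u\in\mathcal X\cup\mathcal X_0$. By (A.5) and (A.7), $|u'Zv|\le C\tau$ for such $u$ and $v$.

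By Lemma A.7, $V$ maps unit vectors into $Cb\,\mathcal X_0$. Hence
$$
\sup_{u\in\mathcal X}\|D'u\|\le Cb\tau,\qquad\|H\|\le Cb^2\tau. \tag{A.8}
$$
Put $\Delta_\Gamma=\Gamma_{l+1}-\bar B\bar B'$. Lemma A.5 with $\mu=C\sqrt{n/\kappa}$, together with (A.4), gives
$$
|\Delta_\Gamma|_*\le C\epsilon\tau. \tag{A.9}
$$

*National update.* Apply Lemma A.5 with $A=\Lambda^j$, $Z=(Z_0-\Delta_\Gamma-\Delta_U)^{jj}$ and $V_0=\widehat\Phi^j$. Call the resulting matrices $V_j,D_j,H_j$. By Lemma A.7, $V_j$ maps unit vectors into $C\mathcal X_j$. Thus (A.5), (A.7) and (A.9) give
$$
\sup_{u\in\mathcal X}\|D_j'u^j\|+\|H_j\|\le C(\delta+\epsilon\tau). \tag{A.10}
$$
Lemma A.5 with $\mu=C$ yields $|L_{l+1}-\Lambda\Lambda'|_*\le C(\delta+\epsilon\tau)$.

*Thresholding.* Combining these bounds,
$$
\|S_3-\Gamma_{l+1}-L_{l+1}-\Sigma_u\|_{\max}\le C(\delta+\epsilon\tau).
$$
Since $\tau\le2\tau_{l+1}$, we have $C(\delta+\epsilon\tau)\le\tau_{l+1}$ once $C_1\ge2C$ and $C\epsilon\le1/4$. Finally, $|x-\sigma|\le t$ implies $|\operatorname{soft}(x,t)-\sigma|\le\min\{2t,|\sigma|\}$. This proves (A.6) at $l+1$. ∎

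**Proof of Theorem 3.2.** Consider the last pass of the iteration. There $\tau=\tau_{\ell-1}\le3C_1\delta$, so $\epsilon\tau\le C/\sqrt T$. Constants may now depend on $C_1$.

For the global part, put $\widetilde B=B+(\Xi+D)\Psi^{-1/2}$. By (A.8), $\|D\|\le C\sqrt p\,b\tau\le C\sqrt{p/T}$. With Lemmas A.5 and A.6(a), this gives
$$
\|\widetilde B-B\|\le C\sqrt{p/T},\qquad\Gamma_\ell=\widetilde B\,\Psi^{1/2}(I+H)^{-1}\Psi^{1/2}\,\widetilde B'. \tag{A.11}
$$

For the national part, write $D_j=\Lambda^jX_j+\Pi_jD_j$, where $X_j=(\Lambda^{j\prime}\Lambda^j)^{-1}\Lambda^{j\prime}D_j$. The matrix $\Lambda^j(\Lambda^{j\prime}\Lambda^j)^{-1}$ maps unit vectors into $C\mathcal X_j$, so (A.10) gives $\|X_j\|\le C\delta$. The matrix $V_j$ depends only on the first two subsamples. Applying Lemma A.6(d) to its columns, and (A.7) and (A.9) row by row, we obtain
$$
\|\Pi_jD_j\|\le\|\Pi_jZ_0^{jj}V_j\|+C\sqrt n\,\epsilon\tau\le C\sqrt{n/T}.
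$$
Put $\widetilde\Lambda^j=\Lambda^j+\Pi_jD_j(I+X_j)^{-1}$. Then
$$
\|\widetilde\Lambda^j-\Lambda^j\|\le C\sqrt{n/T},\qquad L_\ell^{jj}=\widetilde\Lambda^j(I+X_j)(I+H_j)^{-1}(I+X_j)'\widetilde\Lambda^{j\prime}. \tag{A.12}
$$

The middle matrices in (A.11) and (A.12) are within $C\delta$ of the identity. By (A.6), $\|U_\ell-\Sigma_u\|\le Cm\delta^{1-q}$. Let $\widetilde\Lambda=\operatorname{diag}_j\widetilde\Lambda^j$, and define $\widetilde\Sigma$ as in Lemma A.4. Comparing the three components separately gives
$$
(1-Cm\delta^{1-q})\widetilde\Sigma\preceq\widehat\Sigma\preceq(1+Cm\delta^{1-q})\widetilde\Sigma .
$$
Since $\widetilde\Sigma\succeq I/K$, Step 4 returns $\widehat\Sigma^{-1}$, and $\|\widehat\Sigma^{-1}-\widetilde\Sigma^{-1}\|\le Cm\delta^{1-q}$.

The matrix $\widetilde\Lambda-\Lambda$ is block diagonal, so (A.11) and (A.12) give $\eta\le C\rho$ in Lemma A.4. Hence $\|\widetilde\Sigma^{-1}-\Sigma^{-1}\|\le C\rho/\vartheta$, and (3.2) follows. ∎

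### A.3 Proof for Section 3.1

We use the following bound of Davidson and Szarek (2001). For an $a\times b$ standard Gaussian matrix $X$ with $a\ge b$, each of the events
$$
\sigma_{\min}(X)<\sqrt a-\sqrt b-t,\qquad\|X\|>\sqrt a+\sqrt b+t \tag{A.13}
$$
has probability at most $e^{-t^2/2}$.

**Proof of Proposition 3.1.** The centered sample covariance can be written as $Y'Y/T$, where $Y$ has $T-1$ independent $N(0,\Sigma)$ rows. Let $Y_j$ contain the columns of country $j$. Since $\Sigma^{jj}\succeq I$, (A.13) with $t=\sqrt n/10$ gives $Y_jY_j'\succeq(n/2)I$ for all $j$, with probability at least $1-Je^{-n/200}$.

The global Double-POET loading is $Y'g/\sqrt T$, where $g$ is a leading left singular vector of $Y$. The national loading is $Y_j'f_j/\sqrt T$, where $f_j$ is a leading left singular vector of $(I-gg')Y_j$. These are unit vectors with $f_j\perp g$. The $p\times(J+1)$ matrix $\widehat W$ of all estimated loadings therefore satisfies
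$$
\|\widehat Wx\|^2=\frac1T\sum_j\|Y_j'(x_0g+x_jf_j)\|^2\ge\frac n{2T}\|x\|^2
$$
for every $x=(x_0,\dots,x_J)'$.

If $\widehat\Sigma_u^{\mathcal D}\succ0$, the inverse of $\widehat\Sigma^{\mathcal D}=\widehat W\widehat W'+\widehat\Sigma_u^{\mathcal D}$ thus has $J+1$ eigenvalues that are at most $2T/n$. But $\Sigma-I$ has rank $J$, so the $(J+1)$th smallest eigenvalue of $\Sigma^{-1}$ is one. Weyl's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.3

**Proof of Theorem 3.3.** (i) Use the cells of Lemma A.2 and $\Sigma_u=I$. Let the first column of $\Lambda^j$ be $\sqrt\kappa x_1^j$. Let the first column of $B$ be
$$
x_2^1+\eta x_3^1+\sqrt{\beta/J}\sum_{j\ge2}x_2^j,\qquad\eta^2=\min\{1,\ n_0/(4T)\},
$$
and keep the other columns as before. The squared length of this column lies in $[\beta/2,3\beta]$, its entries are bounded by $K$, and $B'\Lambda=0$. So the model belongs to every $\mathcal F(\theta)$.

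Only the $n_0$ signs of country 1 enter. Flipping one gives a Kullback–Leibler divergence of $2T\eta^2/n_0\le1/2$ for the joint law of data and factors. On the span of $x_2^1$ and $x_3^1$, the matrix $\Sigma^{11}$ acts as $I_2+(1,\eta)'(1,\eta)$. Hence, for every cell $i$ of country 1,
$$
o_{i3}'(\Sigma^{11})^{-1}x_2^1=-\frac{\eta}{2+\eta^2}\,\frac{\xi_i}{\sqrt{n_0}} .
$$
The argument after (A.1) gives an error of at least $\eta/(3\sqrt8)$ with probability at least $1/7$ in some model.

(ii) The error never exceeds $2K$, so we may assume that $n/T$ is small. By (A.13) with $t=\sqrt n$, the second-moment matrix of country 1 lies between $(1-2\sqrt{n/T})^2\Sigma^{11}$ and $(1+2\sqrt{n/T})^2\Sigma^{11}$ with probability at least $1-2e^{-n/2}\ge1-1/p$. Inverting these inequalities and using $\Sigma^{11}\succeq I/K$ gives the bound. ∎
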